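# The Complexity of the Lagrangian Bounds for Capacitated Plant Location with Small Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dualizing the capacity constraints of the Capacitated Plant Location Problem gives the bound Z_C, or the bound Z_C^T if the total demand constraint is omitted. When all demands and capacities are 1 or 2, the problem itself reduces to matching. Cornuéjols, Sridharan and Thizy asked whether the two bounds can then also be computed in polynomial time. We show that they cannot unless P = NP, and that they do not even admit an approximation scheme.

More generally, let κ be the largest capacity divided by the smallest demand. If κ ≤ 3/2, then Z_C^T equals the strong linear programming bound. If κ ≤ 7/4, then Z_C^T can be computed in polynomial time. For every fixed rational κ > 11/6, both bounds are strongly NP-hard. The positive results follow from a theorem on the simple plant location polytope: where average loads are at most 7/4, membership is decided by the sets of at most five clients. We leave open Z_C^T for 7/4 < κ ≤ 11/6, and Z_C for general instances with κ ≤ 11/6. (Keywords: plant location; Lagrangian duality; matching; polyhedra.)

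## 1. Introduction

Let V be a set of clients with demands d_i > 0, and J a set of facilities with capacities s_j and fixed costs f_j. The Capacitated Plant Location Problem (CPLP) is

Z = Min Σ_i Σ_j c_ij x_ij + Σ_j f_j y_j

(D)  Σ_j x_ij = 1 for all i

(C)  Σ_i d_i x_ij ≤ s_j y_j for all j

(B)  x_ij ≤ y_j for all i, j

(T)  Σ_j s_j y_j ≥ Σ_i d_i

(N)  0 ≤ x_ij ≤ 1, 0 ≤ y_j ≤ 1 for all i, j

(I)  y_j integer for all j.

Deleting (C) and (T) leaves the Simple Plant Location Problem (SPLP). We denote the convex hull of its solutions by P.

We follow the notation of Cornuéjols, Sridharan and Thizy [6]. Z^I is the value of the linear programming relaxation. Z_C is the Lagrangian dual bound obtained by dualizing (C), as in the algorithm of Van Roy [13]. Z_C^T is the same bound without (T). Then

Z^I ≤ Z_C^T ≤ Z_C ≤ Z.

Z_C is the strongest of the 41 relaxations compared in [6], and none of the variable splitting schemes considered there improves on it.

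By Geoffrion's theorem [10], Z_C^T is the minimum of cx + fy over the points of P that satisfy (C). In other words, it is the least expected cost of a random SPLP solution that respects the capacities on average. Z_C has the same description, with the added requirement that every outcome satisfy (T).

For Z_C^T, each choice of multipliers leads to an SPLP, which is NP-hard however small the capacities are. This does not determine the complexity of the bound, since only the best multipliers matter. The distinction is raised at the end of Section 3 of [6]. There Z is computed by matching when demands and capacities lie in {1,2}, and the complexity of Z_C and Z_C^T in that case is left open.

We answer this question as part of a study of the parameter

κ = max_j s_j / min_i d_i.

Section 2 describes the part of P where an open facility serves at most 7/4 clients on average. Up to average load 3/2, the constraints (D), (B), (N) suffice. Up to 5/3, constraints on three clients suffice, and up to 7/4, constraints on five clients suffice. All three constants are best possible.

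Earlier work on P gives families of facets (Cornuéjols and Thizy [7]), complete descriptions for very few clients or plants (Cho, Padberg and Rao [4]), and the graphs for which the linear relaxation is integral (Baïou and Barahona [3]). Our hypothesis restricts neither the size of the instance nor its graph. The proof uses Edmonds' matching polytope [8] and McNaughton's wrap-around rule [11]. Treating an odd set as a single node is also Edmonds' idea. Cornuéjols, Hartvigsen and Pulleyblank [5] extended it to packings with larger blocks.

Section 3 deals with complexity. For κ ≤ 7/4, Z_C^T is the value of a linear program of polynomial size. This does not continue all the way to κ = 2: a gadget with eleven clients makes Z_C^T and Z_C hard for every κ > 11/6. For κ ≥ 2, the optimum of any SPLP can be read off either bound. So at κ = 2 the relaxations are harder than the problem they relax, unless P = NP.

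For comparison, we also determine the sets of demands and capacities for which Z itself is polynomial. The polynomial side is essentially that of [6]. The case of equal capacities that divide all demands also appears in Aardal, van den Berg, Gijswijt and Li [1].

## 2. Relative Strength of the Relaxations

For U ⊆ V, write x_j(U) = Σ_{i∈U} x_ij. Let P_U be the SPLP polytope with client set U and facility set J. The *restriction* of (x,y) to U keeps y and the rows of x indexed by U.

**Theorem 1** Let k ∈ {1,3,5} and κ_k = 2(k+2)/(k+3), so that κ_1 = 3/2, κ_3 = 5/3 and κ_5 = 7/4.

(2.1) Suppose that (x,y) satisfies (D), (B), (N) and x_j(V) ≤ κ_k y_j for all j. If its restriction to every set U of at most k clients belongs to P_U, then (x,y) ∈ P.

(2.2) Statement (2.1) is false if κ_k is replaced by a larger number.

(2.3) Z_C^T = Z^I whenever κ ≤ 3/2. For each rational κ > 3/2, some instance has Z^I < Z_C^T.

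The proof requires two lemmas and some terminology.

A *block* is a nonempty set of clients labelled with a facility. Different blocks may have the same label. A block with one client is a *singleton*, and a block with two is a *pair*. A *plan* for U is a partition of U into blocks. Its vector (x,y) records the assignment in x and the number of blocks labelled j in y_j. Let Q_U be the convex hull of these vectors.

A point with y ≤ 1 lies in P_U if and only if some random plan has assignment probabilities x and, for every j, at most y_j blocks labelled j on average. Indeed, given such a plan, open the facilities it uses, and open unused ones as often as needed to reach y.

Put

φ_j(W) = max{0, x_j(W) − y_j},  φ(W) = Σ_j φ_j(W).

We use the following construction repeatedly. Suppose x_ij ≤ y_j for all i and x_j(V) ≤ 2y_j. Order the clients, and lay intervals of lengths x_ij end to end on a line. Pair the client at position t with the client at position t + y_j, whenever both exist. These two clients are distinct. Measuring the positions t gives weights on pairs with the following properties.

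(2.4) The pairs containing i have total weight at most x_ij. For every set W of consecutive clients, including V, the pairs inside W have total weight φ_j(W).

The unused part of x_ij becomes the weight of the singleton {i}. All these blocks together have weight min{x_j(V), y_j}. We call this construction *wrapping* facility j.

**Lemma 1** Let x ≥ 0 satisfy Σ_j x_ij ≤ 1, x_ij ≤ y_j and x_j(V) ≤ 2y_j. Suppose φ(W) ≤ (|W|−1)/2 for every set W of odd cardinality. Then there is a random family of disjoint singletons and pairs such that client i lies in a block labelled j with probability x_ij, and the expected number of blocks labelled j is at most y_j.

**Proof:** Consider the vectors p = Σ_j p^j on the edges of the complete graph on V, where p^j ≥ 0 has total weight φ_j(V) and has weight at most x_ij at each node i. They form a nonempty polytope. We claim that it meets the matching polytope.

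Otherwise there are edge weights w such that, for every such p, wp exceeds the maximum weight ν of a matching. The dual of the matching problem has an optimal solution whose odd sets form a laminar family [8], [12]. Thus there are π_i ≥ 0 and z_W ≥ 0, with z supported on a laminar family of odd sets, such that

w_ih ≤ π_i + π_h + Σ_{W∋i,h} z_W,  ν = Σ_i π_i + Σ_W z_W(|W|−1)/2.

Order the clients so that every set of the family is consecutive, and wrap every facility. By (2.4), the resulting p satisfies

wp ≤ Σ_i π_i + Σ_W z_W φ(W) ≤ ν.

This contradiction proves the claim.

Now draw a matching with edge probabilities p. Label a chosen edge e with j with probability p^j_e/p_e. Client i is unmatched with probability at least Σ_j (x_ij − Σ_{e∋i} p^j_e). So singletons can supply its remaining assignment probabilities. The expected number of blocks labelled j is x_j(V) − φ_j(V) ≤ y_j. □

The odd sets that violate the hypothesis of Lemma 1 need larger blocks. Call an odd set U with |U| ≥ 3 *critical* if

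φ(U) − Σ_h φ(U_h) > (m−1)/2

for every partition of U into m ≥ 3 odd sets U_1, …, U_m. Note that φ vanishes on single clients. So for |U| = 3 the condition reads φ(U) > 1. For |U| = 5 it reads φ(U) > 2, together with φ(U) − φ(W) > 1 for every triple W ⊂ U.

**Lemma 2** Let |U| ∈ {3,5} and ζ = (x,y) ∈ Q_U. Suppose that U is critical at ζ and that x_j(U) < 2y_j for all j. Then ζ is a convex combination of plans with at most one singleton each.

**Proof:** Call such plans *good*, and let Q* be the convex hull of their vectors. Suppose ζ ∉ Q*.

*Step 1: a separating inequality.* On Q_U we have y_j ≤ x_j(U), so φ(U) = |U| − Σ_j y_j is affine there. Each φ(W) is convex. Therefore the points satisfying the hypotheses of the lemma form a convex set.

This set contains a point ζ_0 of Q*. To obtain one, take the single block U with a small probability ε, and otherwise a uniformly random partition into one singleton and pairs. Choose all labels uniformly. For |U| = 3 this gives φ(U) = 1 + ε. For |U| = 5 it gives φ(U) = 2 + 2ε and φ(W) = 2ε for every triple W. The ratios x_j(U)/y_j are close to 3/2 and 5/3 respectively.

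Let ζ_1 be the last point of Q* on the segment from ζ_0 to ζ. Some inequality

val(x,y) = Σ_i Σ_j γ_ij x_ij − Σ_j g_j y_j ≤ β

is valid for Q*, tight at ζ_1 and violated by ζ. We will show that in fact val(ζ) ≤ β.

The value of a block B labelled j is Σ_{i∈B} γ_ij − g_j. Let w_ih be the largest value of the pair {i,h} over all labels. Let β_i be the largest value of a partition of U − i into pairs. By (D), we may add β_i − β to every γ_ij and adjust the right-hand side. After this change,

(2.5) for every i, the best partition of U − i into pairs has value exactly β.

Consequently every singleton has value at most 0, that is, γ_ij ≤ g_j. Call i a *root* of j if γ_ij = g_j.

*Step 2: every facility has a root.* First let |U| = 5, and consider a block B = U − c whose label j has a root z. We show that val(B) ≤ β.

If z = c, add the singleton {c} of value 0 to get a good plan, and the bound follows. Otherwise, let {c,e}, {e′,e″} be a best pairing of U − z. The plan formed by B − e and {c,e} is good. Also {z,e}, {e′,e″} is a pairing of U − c, and {z,e} has value γ_ej under the label j. Hence

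val(B) − γ_ej + w_ce ≤ β,  γ_ej + w_e′e″ ≤ β.

Adding these and using w_ce + w_e′e″ = β gives val(B) ≤ β.

Now let J_0 be the set of facilities without a root. Write ζ_1 as a convex combination of good plans, all of value β. Suppose one of them has a singleton labelled in J_0. The rest of that plan has value greater than β. By (2.5) and the preceding paragraph, the rest is a block of four clients labelled in J_0.

So in every one of these plans, the sum of |B| − 2 over the blocks labelled in J_0 is nonnegative. Averaging gives Σ_{j∈J_0} (x_j(U) − 2y_j) ≥ 0 at ζ_1. Every term of this sum is negative, so J_0 is empty.

Fix a root z(j) of each facility j. Then

(2.6) γ_ej ≤ w_{z(j)e} for e ≠ z(j).

*Step 3: three clients.* By (2.5), all the w_ih equal β. If β ≥ 0, then every plan has value at most β, because a plan that is not good consists of singletons. If β < 0, wrapping every facility gives val(ζ) ≤ βφ(U) < β. Either way val(ζ) ≤ β.

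*Step 4: five clients.* Add a large constant to all the w_ih. By (2.5), every node is then missed by some maximum weight matching. So all node variables vanish in an optimal laminar dual solution. Its odd sets can only be U and one triple W. Removing the constant, we obtain λ and μ ≥ 0 with

(2.7) β = 2λ + μ,  w_ih ≤ λ + μ for i, h ∈ W,  w_ih ≤ λ for all other pairs.

Suppose μ > 0. By complementary slackness, an optimal matching that misses a node of W contains the pair U − W, and that pair has weight λ. Together with a block on W, this pair forms a good plan. Therefore

(2.8) if μ > 0, the block W has value at most λ + μ under every label.

We distinguish three cases.

(a) λ ≥ 0. A plan that is not good has at most one block other than singletons, and that block is a pair or a triple. A pair has value at most λ + μ ≤ β.

Consider a triple B labelled j, and two of its members e, e′ different from z = z(j). The third member i has γ_ij ≤ g_j, so (2.6) gives val(B) ≤ w_ze + w_ze′. Unless B = W, we can choose e, e′ so that {z,e,e′} ≠ W, and then val(B) ≤ 2λ + μ. If B = W, the same bound follows from (2.7) when μ = 0 and from (2.8) when μ > 0. So every plan has value at most β, and val(ζ) ≤ β.

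(b) λ < 0 and λ + μ ≤ 0. Wrap every facility, with W consecutive. Since U is critical,

val(ζ) ≤ λφ(U) + μφ(W) = (λ+μ)φ(U) − μ(φ(U) − φ(W)) < 2(λ+μ) − μ = β.

(c) λ < 0 < λ + μ. Put Δ_j = φ_j(U) − φ_j(W), and note that Δ_j ≤ x_j(U − W). Let J⁺ be the set of facilities with z(j) ∈ W and g_j ≥ 0.

If j ∉ J⁺, a pair inside W labelled j has negative value. This follows from (2.6) and (2.7) when z(j) ∉ W, and from γ_ij ≤ g_j when g_j < 0. Wrapping j with W consecutive then shows that j contributes at most λΔ_j to val(ζ).

For the facilities of J⁺, use a random plan representing ζ. A block B labelled in J⁺ satisfies

val(B) ≤ val(B ∩ W) + λ|B − W|,

where the empty set has value 0. In any one plan, at most one of the sets B ∩ W has more than one element. By (2.7) and (2.8), the values of these sets add up to at most λ + μ. So J⁺ contributes at most λ + μ + λ Σ_{j∈J⁺} Δ_j. Altogether,

val(ζ) ≤ λ + μ + λ(φ(U) − φ(W)) < 2λ + μ = β.

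In every case val(ζ) ≤ β, a contradiction. □

**Proof of Theorem 1:** We begin with (2.1). Choose a partition of V into odd sets that maximizes

Σ_U (φ(U) − (|U|−1)/2),

and among these choose one with the most parts. Then every part with more than one client is critical. Since merging parts does not increase the sum, every family 𝒲 consisting of an odd number of parts satisfies

(2.9) φ(∪𝒲) − Σ_{U∈𝒲} φ(U) ≤ (|𝒲|−1)/2.

From y_j ≥ x_j(U)/κ_k we get φ(U) ≤ (1 − 1/κ_k)|U|. A critical set has φ(U) > (|U|−1)/2, and these two inequalities force |U| < k + 2. So every part has at most k clients.

Fix a part U. By hypothesis, some random plan for U has assignment probabilities x and at most min{y_j, x_j(U)} blocks labelled j on average. Break the blocks labelled j into singletons with a suitable probability, so that this average is exactly min{y_j, x_j(U)}.

Replacing y_j by this minimum does not change φ on subsets of U. If |U| > 1, apply Lemma 2, ignoring the facilities with x_j(U) = 0. For every part we now have a random plan Π_U with these averages and with at most one singleton. Let σ_Uj be the probability that Π_U has a singleton labelled j.

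Say that U *owns* j if x_j(U) > y_j. A facility has at most one owner. If U does not own j, all blocks of Π_U labelled j are singletons, so σ_Uj = x_j(U). If U owns j, then

σ_Uj ≥ 2y_j − x_j(U) ≥ x_j(V − U).

We now regard the parts as clients and define a point (x′,y′) as follows.

- If j has no owner, let y′_j = y_j and x′_Uj = x_j(U) for all U.
- If U_0 owns j, let y′_j = x′_{U_0 j} = x_j(V − U_0), and let x′_Uj = x_j(U) for U ≠ U_0.

Then x′_Uj ≤ σ_Uj, so the rows of x′ sum to at most 1. Also x′_Uj ≤ y′_j and Σ_U x′_Uj ≤ 2y′_j. For every family 𝒲 of parts,

max{0, x′_j(𝒲) − y′_j} ≤ φ_j(∪𝒲) − Σ_{U∈𝒲} φ_j(U).

Indeed, the two sides are equal if j has no owner or if its owner is in 𝒲. Otherwise the left side is zero and the right side is nonnegative. By (2.9), Lemma 1 applies to (x′,y′).

Draw the family of singletons and pairs of parts given by Lemma 1. Then draw each Π_U, with its prescribed distribution, in such a way that it has a singleton labelled j whenever U has received the label j. This is possible because x′_Uj ≤ σ_Uj. For each pair of parts, merge their two singletons into one block.

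The result is a random plan for V with assignment probabilities x. A facility j without an owner has at most y′_j = y_j blocks on average. An owned facility has y_j + y′_j blocks on average before merging. Its column of x′ sums to 2y′_j, so at least y′_j merges occur there on average. Hence it also ends with at most y_j blocks on average. This proves (2.1).

For (2.2), take k + 2 clients and k + 2 facilities, indexed cyclically. Let x_ii = x_{i,i+1} = 1/2 and y_j = 1/κ′, where κ_k < κ′ ≤ 2. After any client is deleted, the two ways of opening alternate facilities realize x, with each facility open half of the time. So every proper restriction lies in its polytope. However, serving all clients takes at least (k+3)/2 open facilities, and Σ_j y_j is smaller than this.

For (2.3), note that (C) implies x_j(V) ≤ κy_j. Also (D), (B), (N) describe P_U when |U| = 1. So the equality follows from (2.1).

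For the strict inequality, use the example above with k = 1, equal demands and equal capacities. Give each facility cost 1, the six pairs used cost 0, and the other pairs a large cost. Then Z^I ≤ 3/min{κ,2} < 2 ≤ Z_C^T. □

## 3. Computational Complexity

**Theorem 2**

(3.1) Z_C^T can be computed in polynomial time on the instances with κ ≤ 7/4.

In the remaining statements, all demands equal a fixed positive integer d, all capacities equal a fixed positive integer s, and all costs are nonnegative.

(3.2) If s/d > 11/6, computing Z_C^T or Z_C is strongly NP-hard.

(3.3) If s/d ≥ 2, there is an ε > 0 such that approximating Z_C^T or Z_C within a factor 1 + ε is NP-hard. This holds even when the transportation costs satisfy the triangle inequality.

(3.4) If s/d = 2, deciding whether Z_C^T = Z, or whether Z_C = Z, is NP-hard under Turing reductions.

In the constructions below we list the *allowed* pairs of clients and facilities. Their transportation cost is 0 unless stated otherwise. All other pairs get a cost M, larger than the cost of opening any facility and serving an allowed client from it. An optimal SPLP solution then uses allowed pairs only.

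We also add |V| facilities of cost 0 with no allowed pairs and keep them open, so that (T) always holds. Two observations will be used:

- The SPLP optimum is a lower bound on Z_C^T.
- The expected cost of a random SPLP solution with x_j(V) ≤ κy_j for all j is an upper bound on Z_C.

All the reductions for Theorem 2 use one gadget. Let r ≥ 2 and q = r + 1. The *ring* R_r has clients a_k, b_k, z_k, for k modulo q, and r further clients called *ports*. Its facilities are:

- *hub* k, of cost 2, allowed for z_k, a_k and b_k;
- *link* k, of cost 1, allowed for b_k and a_{k+1};
- for each k and each port, a *feeder* of cost 2, allowed for z_k and that port.

Only the ports may be served from outside the ring.

**Lemma 3** If h ports are served from outside, the open facilities of R_r cost at least 3q − h when h < r, and at least 3q − r − 1 = 2q when h = r.

**Proof:** Each z_k needs a facility of cost 2 of its own. So q + t such facilities are open, for some t ≥ 0. At least r − h of them are feeders, which leaves at most h + t + 1 hubs. Link k can be closed only if hubs k and k + 1 are both open.

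If some hub is closed, then at most h + t links are closed. The cost is at least 2(q+t) + q − h − t ≥ 3q − h.

If all hubs are open, the cost is at least 2q + 2(r−h) = 3q − h + (r−h−1). □

We use two kinds of solution of the ring.

- In the *heavy state*, all ports are served from outside and every hub serves its three clients. The facilities of the ring cost 2q.
- In *light state k*, hub k serves z_k alone, the other clients z_l are matched with the ports through feeders, and every link serves its two clients. The cost is 3q.

**Lemma 4** The ring R_2 has a random solution of cost 9 that uses no outside facility, has at most two clients at each facility, and satisfies y_j > 0 and x_j(V) = (11/6)y_j for every facility of the ring.

**Proof:** Start from light state k, with k and the matching to the ports chosen uniformly. Then do one of the following.

- With probability 1/10, change nothing.
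- With probability 2/5, close hub k and serve z_k alone from one of its two feeders, chosen uniformly.
- With probability 1/2, move b_k from its link to hub k.

The cost is always 9. The expected totals are:

| | open facilities | clients served |
|---|---|---|
| hubs | 3/5 | 11/10 |
| feeders | 12/5 | 22/5 |
| links | 3 | 11/2 |

Each ratio is 11/6, and facilities of the same type are treated symmetrically. □

**Lemma 5** Let s/d ≥ 2. Consider a feasible SPLP with nonnegative costs, in which facility j may serve the clients of a set N_j. Let Z* be its optimum and put r_j = max{2, |N_j|}. One can construct in polynomial time a CPLP with demands d and capacities s for which

Z_C^T = Z_C = Z* + Σ_j 3(r_j − 1)(r_j + 1)(r_j + 2)f_j.

**Proof:** Keep the original clients. Fix j, and write r = r_j, q = r + 1 and L = (r−1)f_j. Replace facility j by q + 1 copies of R_r, with all their costs multiplied by L.

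Give each port an outside facility of its own, called its *outlet*, of cost L + f_j. In every copy, associate the clients i ∈ N_j with distinct outlets. Allow i to use its outlet at cost c_ij.

Consider an SPLP solution of the new instance that uses allowed pairs only. By Lemma 3, a copy with h open outlets costs, outlets included, at least

3qL + hf_j if h < r,  and  3qL + rf_j − L = 3qL + f_j if h = r.

So every copy costs at least 3qL, and it costs at least f_j more if it serves an original client. This shows that Z_C^T is at least the stated value.

For the upper bound, take an optimal solution of the original SPLP. For each open j, choose one of its q + 1 copies uniformly. Put that copy in the heavy state, open its outlets, and let them serve the clients assigned to j. Put every other ring in a uniformly chosen light state. Every outcome has the stated cost.

Links, feeders and outlets never serve more than two clients. If j is open, a hub in one of its copies serves three clients with probability 1/(q+1), serves one client with the same probability, and is closed otherwise. The remaining hubs serve at most one client. So x_j(V) ≤ 2y_j at every facility, and Z_C is at most the stated value. □

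**Proof of Theorem 2:** For (3.1), start from (D), (C), (B), (N). For each set U of at most five clients, add variables forming a probability distribution on the maps from U to J. Require that i is mapped to j with probability x_ij, and that j is in the image with probability at most y_j. These constraints say that the restriction to U lies in P_U.

The resulting linear program has O(|V|^5 |J|^5) variables. By (2.1), its feasible vectors (x,y) are exactly the points of P that satisfy (C). So its value is Z_C^T.

For (3.2), we reduce from Exact Cover by 3-Sets [9], with 3n elements and n ≥ 2. Take two copies of the set system, and build the following instance.

- Each set of each copy is a facility of cost F = (9n² − 1)/(2n − 1).
- One client z* is allowed at all of these facilities and at no other.
- For each element e of the first copy and each element e′ of the second, there is a ring R_2. Its first port is allowed, at cost 1, at the sets of the first copy containing e. Its second port is allowed, at cost 1, at the sets of the second copy containing e′.

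Suppose t ≥ 1 sets are open, covering m_1 elements of the first copy and m_2 of the second. By Lemma 3, the least cost of a ring, transportation included, is 8 if both its elements are covered and 9 otherwise. So the least total cost is

Z_0 + F(t−1) − m_1m_2,  where Z_0 = 81n² + F.

We claim that this can be smaller than Z_0 if and only if an exact cover exists. Note that m_1m_2 ≤ min{9t²/4, 9n²}.

- If t = 1, then m_1m_2 = 0.
- If 2 ≤ t ≤ 2n − 1, then 9t²/4 ≤ F(t−1). By convexity it suffices to check the two endpoints. There the inequality reads F ≥ 9 and 36n² − 62n + 17 ≥ 0, and both hold for n ≥ 2.
- If t ≥ 2n + 1, then F(t−1) ≥ 2nF ≥ 9n².
- If t = 2n, then F(t−1) = 9n² − 1. The product m_1m_2 exceeds this exactly when each copy is covered by n sets.

This proves the claim. In particular, Z_C ≥ Z_C^T ≥ Z_0 if there is no exact cover.

Now serve z* from a uniformly chosen set, and use Lemma 4 in every ring. This gives a point of P of cost Z_0. Since κ > 11/6, it satisfies every capacity constraint strictly. If an exact cover exists, we can mix in a solution of cost Z_0 − 1 with a small positive probability without violating (C). Then Z_C^T ≤ Z_C < Z_0.

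After multiplication by 2n − 1, all costs can be taken to be polynomially bounded integers. This proves (3.2).

For (3.4), use the same instance. When s = 2d, every outcome of the random solution of cost Z_0 is feasible for CPLP. So Z_C^T = Z_C = Z = Z_0 if there is no exact cover.

Compute Z, which takes polynomial time by Theorem 4 of [6] after scaling d to 1. If Z < Z_0, an exact cover exists. Otherwise Z = Z_0, and an exact cover exists if and only if the bound in question differs from Z.

For (3.3), apply Lemma 5 to Vertex Cover in a cubic graph with n nodes. The facilities are the nodes, with f_j = 1 and r_j = 3, and the clients are the edges. If τ is the size of a minimum cover, then

Z_C^T = Z_C = τ + 120n,  and  τ ≥ n/2.

In this instance we may take M = 5. Add 5 to every transportation cost. These costs then lie in {5,10}, so they satisfy the triangle inequality, and both bounds increase by 5|V| = O(n).

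An approximation of either bound within 1 + ε therefore gives one of τ within 1 + O(ε). For small ε this is NP-hard, by Alimonti and Kann [2]. □

By Theorems 1 and 2 of [6], dualizing both (T) and (C) yields Z_C^T, and six of the variable splitting schemes yield Z_C. So the hardness results apply to those relaxations as well.

The last theorem shows that the complexity of Z is governed by divisibility rather than by κ.

**Theorem 3** Let the demands and the capacities be taken from fixed finite nonempty sets 𝒟 and 𝒮 of positive integers. Let g be the greatest common divisor of 𝒟 ∪ 𝒮.

(3.5) If max 𝒮 ≤ 2g, then Z can be computed in polynomial time.

(3.6) If max 𝒮 > 2g, computing Z is strongly NP-hard.

**Proof:** Scale so that g = 1. For fixed integral y, CPLP is a transportation problem and has an optimal solution in integral flows.

So a client of demand d_i can be replaced by d_i clients of demand 1. This reduces (3.5) to Theorem 4 of [6], which solves the case of demands and capacities in {1,2} by matching.

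For (3.6), let s = max 𝒮 ≥ 3. Exact Cover by s-Sets is NP-complete. To obtain it from an instance with 3-sets and 3n elements, add n disjoint groups of s − 3 new elements, and extend every 3-set by each group in turn.

Since g = 1, there is a fixed collection of clients and facilities, with data from 𝒟 and 𝒮, whose total demand exceeds its total capacity by exactly 1. Replace each of the sn elements by such a collection, with zero fixed costs and all internal pairs allowed. Replace each set by a facility of capacity s and cost 1, allowed for all clients in the collections of its elements. Let every other pair cost more than n per unit of flow.

Each collection needs one unit from outside. Hence Z ≤ n if and only if n of the sets cover all the elements. □

## 4. Conclusion

The question of Cornuéjols, Sridharan and Thizy has a negative answer unless P = NP. With unit demands and all capacities equal to 2, the optimum of CPLP is found by matching. Yet Z_C and Z_C^T are NP-hard to approximate within some constant factor, and it is NP-hard to decide whether they leave a duality gap.

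For a common demand d and a common capacity s, the problem is polynomial when s divides 2d and strongly NP-hard otherwise. The bound Z_C^T is polynomial when s/d ≤ 7/4 and strongly NP-hard when s/d > 11/6. All four combinations of easy and hard therefore occur, for example at s/d = 1, 3/2, 2 and 3. When κ ≤ 3/2, solving the SPLP subproblems behind Z_C^T gains nothing over linear programming.

The classification is not complete. We have not determined the complexity of Z_C^T for 7/4 < κ ≤ 11/6, an interval that contains no fraction with denominator less than five. Extending Lemma 2 to seven and nine clients would close it and place the threshold at 11/6. Also, our positive results concern Z_C^T only. They do not cover Z_C, which requires (T) of every outcome.
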